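\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\Var}{\mathop{\bf Var\/}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\eps}{\epsilon}
\newcommand{\ruleline}{\begin{center}\rule{15cm}{0.4pt}\end{center}}

\title{Learning Markov Random Fields with \\ Low-Rank Interactions of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

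\begin{document}
\maketitle

\begin{abstract}
Learning a Markov random field on $n$ nodes with interactions of order $r$ takes time $n^{\Theta(r)}$, and noisy parity suggests that in general it must. Known algorithms pay the same price for restricted Boltzmann machines with weights of both signs, where $r$ is the degree of a hidden node. They pay it even when every observed node has just two hidden neighbors.

We remove the order from the exponent. Suppose that each node takes part in a bounded number of interactions, and that each interaction is a sum of a bounded number of positive product functions with bounded, non-degenerate weights. We prove that a constant number of nodes always carries half of the total dependence between a node and the rest of the model, whatever the order and whatever has been conditioned on. As a consequence, a greedy algorithm learns the conditional distribution of every node to error $\eps$ from $\poly(1/\eps)\log n$ samples in time $\poly(n,1/\eps)$, even if $r=n$. The joint distribution can be learned in time $2^{O(r)}\poly(n,1/\eps)$. These results apply to all restricted Boltzmann machines with bounded observed degree and weights from a fixed finite set, at any constant temperature.
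\end{abstract}

\section{Introduction}

\subsection{Background}

A {\em Markov random field} on nodes $V=[n]$ is a distribution of the form $\Pr(x)\propto\prod_j\psi_j(x)$, where each {\em interaction} $\psi_j$ is a positive function of the nodes in some set $N(j)$. The largest size $r$ of such a set is the {\em order} of the model. Bresler \cite{Bresler} showed that a greedy algorithm learns any bounded degree Ising model. Hamilton, Koehler and Moitra \cite{HKM} extended this to higher order. Their analysis rests on the following property of bounded degree models:

\begin{quote}
If a node still depends on the rest of the model after some nodes have been conditioned on, then it has noticeable conditional mutual information with a set of at most $r-1$ nodes.
\end{quote}

\noindent Searching for these sets takes time about $n^r$. The regression methods of Klivans and Meka \cite{KM} and of Vuffray, Misra and Lokhov \cite{VML} use fewer samples, but their exponent also grows linearly with $r$. The obstacle is that a noisy parity of $r$ bits is a model of order $r$. Gaitonde, Moitra and Mossel \cite{GMM} avoid it by observing Glauber dynamics in place of independent samples.

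However, a generic interaction of order $r$ takes exponentially many numbers to describe. Interactions of high order usually have a much simpler origin, such as an unobserved variable that influences many nodes. Summing out a variable with $R$ states leaves
\begin{equation}\label{eq:lowrank}
\psi_j(x)=\sum_{y\in[R]}\exp\Big(c_j(y)+\sum_{v\in N(j)}W_{vj}(x_v,y)\Big),
\end{equation}
which is a tensor of nonnegative rank at most $R$. When all variables are binary, the model is a {\em restricted Boltzmann machine} (RBM), and its order is the largest degree of a hidden node.

Low rank is not enough by itself. Bresler, Koehler and Moitra \cite{BKM} showed that RBMs of order $r$ can express every binary Markov random field of order $r$, including noisy parity. They gave a fast algorithm for bounded degree ferromagnetic RBMs, which Goel \cite{Goel} extended to arbitrary external fields. For general signs we know of two alternatives to the $n^r$ bound. Goel, Klivans and Koehler \cite{GKK} obtain an exponent that grows with the total weight on a hidden node, which is $\Omega(r)$ when the weights are of constant size. Bresler and Buhai \cite{BB}, in the work closest to ours, sharpen the lemma of \cite{HKM} and obtain time $\widetilde O(n^{2^s+1})$. Here $s$ counts the hidden nodes adjacent to the {\em entire neighborhood} of an observed node. It can be $\Omega(r)$ even if every observed node has two hidden neighbors. For such models all of these exponents are $\Omega(r)$.

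The construction in \cite{BKM} attaches more and more hidden nodes to each observed node as $r$ grows. This leaves open a basic case, in which a hidden variable may have many effects but each observed variable has few causes. Does the order still determine the cost of learning?

\subsection{Our Techniques}

We show that it does not. For models in which every node belongs to a bounded number of interactions of the form \eqref{eq:lowrank}, we prove:

\begin{quote}
After any conditioning, some set of $t$ nodes carries at least half of the dependence between a given node and the rest of the model. The constant $t$ depends neither on the order nor on how small that dependence is.
\end{quote}

\noindent There are three steps from the model to the algorithm.

First, take two joint states of the hidden neighbors of a node $u$. The log-likelihood ratio between them is a sum of functions of single observed nodes. This sum need not be concentrated, since the rest of the model can have long-range correlations. We show that it nevertheless stays away from zero, with a margin proportional to its number of terms. Its sign can therefore be read from a constant number of randomly chosen terms. Subsampling a vote that has a margin is an idea we take from Schapire, Freund, Bartlett and Lee \cite{SFBL}. The point here is that the model supplies the margin.

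Second, we follow \cite{HKM} in setting up a game between Alice and Bob. In their game Bob bets on $X_u$ in a random sample. In ours he guesses the hidden state, and Alice {\em chooses} that state. Because Bob wins even when the state is extremely unlikely, the channel from the hidden state to his guess is close to the identity. Such a channel loses at most half of the $\ell_1$ norm of any signed measure. This rules out cancellations at every scale.

Third, we grow a decision tree for each node, always branching on the $t$ nodes on which it depends most. Trees are a well-known heuristic for this task \cite{Heckerman, LowdDavis}. The usual progress measure, mutual information, only bounds the depth by $\poly(1/\eps)$, which would cost exponentially many samples. We obtain depth $O(\log(1/\eps))$ by applying the square-root potential of Kearns and Mansour \cite{KearnsMansour} to pairs of hidden labels, which the algorithm never sees.

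\subsection{Our Results}

A {\em low-rank Markov random field} is one in which every node has $K$ states and belongs to at most $\Delta$ interactions of the form \eqref{eq:lowrank}, with weights bounded by $\beta$. Our {\em non-degeneracy} condition (Definition~\ref{def:nondeg}) asks that a change of hidden state affects an observed node either not at all or by at least $\alpha$, with at most $B$ exceptions. It holds in each of the following cases:
\begin{itemize}\itemsep 0pt
\item the weights come from a fixed finite set, such as $\pm\beta$, and the graph is arbitrary;
\item the model is an RBM with real weights of magnitude in $[\alpha,\beta]$, and any two hidden nodes have a bounded number of common neighbors;
\item the model is a bounded degree Markov random field as in \cite{HKM}.
\end{itemize}
Throughout, constants and the degrees of polynomials depend only on $K,R,\Delta,\alpha,\beta$ and $B$. They never depend on $n$, on the order or on the number of hidden nodes. We write $X_{\sim u}$ for the states of all nodes but $u$.

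\begin{theorem}\label{thm:inf-structure}
There are constants $t$ and $C>0$ with the following property. In any non-degenerate low-rank Markov random field, for every node $u$ and every $S\subseteq V\setminus\{u\}$, some set $I$ of at most $t$ other nodes satisfies
$$I(X_u;X_I\mid X_S)\ \ge\ C\cdot I(X_u;X_{\sim u}\mid X_S)^2.$$
\end{theorem}

\noindent This is Corollary~\ref{cor:mi}. In $\ell_1$ distance the relation is linear, with constant $1/2$ (Theorem~\ref{thm:half}). The linear form leads to our main result.

\begin{theorem}\label{thm:inf-main}
Given $\poly(1/\eps)\log n$ samples from a non-degenerate low-rank Markov random field of any order, one can learn $\Pr(X_u=\cdot\mid X_{\sim u})$ to expected $\ell_1$ error $\eps$ for every $u$, with high probability. The running time is $n^{t+1}\poly(1/\eps)\log n$.
\end{theorem}

\noindent The precise bounds are in Theorem~\ref{thm:main}. Because they are polynomial in $1/\eps$, we can afford enough accuracy to recover the model.

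\begin{theorem}\label{thm:inf-graph}
In the same setting, the following hold with high probability.
\begin{itemize}\itemsep 0pt
\item[(a)] From $\poly(1/\eta)\log n$ samples and in time $\poly(n,1/\eta)$, one can find a subgraph of the Markov graph that contains every edge with $I(X_u;X_v\mid X_{V\setminus\{u,v\}})\ge\eta$.
\item[(b)] If the order is at most $r$, then in time $2^{O(r)}\poly(n,1/\eps)$ one can find a Markov random field that gives every configuration its true probability up to a factor $e^{\pm\eps}$.
\end{itemize}
\end{theorem}

\noindent See Theorems~\ref{thm:graph} and~\ref{thm:tv}. Thus learning is fixed-parameter tractable in the order. At $r=\Theta(\log n)$ we learn the distribution in polynomial time, where the earlier bounds are $n^{\Omega(\log n)}$. Like the algorithm of \cite{HKM}, ours looks only at small marginals. So Theorem~\ref{thm:inf-main} extends to bounded queries and to random erasures (Theorem~\ref{thm:partial}).

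For RBMs with real weights and large overlaps between hidden nodes, we can drop non-degeneracy at a cost in the dependence on $\eps$.

\begin{theorem}\label{thm:inf-real}
Consider any RBM whose observed nodes have degree at most $\Delta$ and biases at most $\beta$, and whose nonzero weights have magnitude in $[\alpha,\beta]$. Its conditional distributions can be learned to error $\eps$ from $\poly(1/\eps)\log n$ samples in time $n^{O(\log(1/\eps))}$, whatever the degrees of the hidden nodes.
\end{theorem}

\noindent See Theorem~\ref{thm:real}.

\begin{remark}
The constant $t$ must grow with the parameters. Let the states of one hidden node be the $R=2^{r-1}$ strings $y\in\{\pm1\}^r$ with product $1$, and let $W_{v}(x_v,y)=\beta x_vy_v$. This is a noisy parity, so $t\ge\log_2R$. Our constants are much larger: $t$ is exponential in $\Delta(\beta+\log R)$, and the exponent of $1/\eps$ is exponential in $t$. We leave open whether Theorem~\ref{thm:inf-real} can be made polynomial in $1/\eps$, and whether the factor $2^{O(r)}$ in Theorem~\ref{thm:inf-graph}(b) is needed.
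\end{remark}

\section{Preliminaries}

The derived constants are $\delta$ in \eqref{eq:delta}, $\kappa$ and $\kappa_1$ in \eqref{eq:kappa}, and $Q,L,t,M$ in \eqref{eq:t}. Logarithms are natural, and all accuracy parameters are at most $1/2$.

\subsection{Low-Rank Interactions and Hidden Nodes}

We give every interaction $j$ a hidden node $Y_j\in[R]$. Each observed node $v\in V$ has a state $X_v\in[K]$ and a set $J(v)$ of hidden neighbors. The joint law is
\begin{equation}\label{eq:model}
\Pr(X=x,Y=y)\ \propto\ \exp\Big(\sum_v\theta_v(x_v)+\sum_jc_j(y_j)+\sum_v\sum_{j\in J(v)}W_{vj}(x_v,y_j)\Big).
\end{equation}
Summing over $y$ gives $\Pr(X=x)\propto\prod_ve^{\theta_v(x_v)}\prod_j\psi_j(x)$, with $\psi_j$ as in \eqref{eq:lowrank} and $N(j)=\{v:j\in J(v)\}$.

\begin{definition}
The law of $X$ is a {\em low-rank Markov random field} if $|J(v)|\le\Delta$ for all $v$, and all entries of $\theta_v$ and $W_{vj}$ are at most $\beta$ in absolute value.
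\end{definition}

The hidden biases $c_j$ are arbitrary real numbers. The learner knows the constants and sees only $X$. It does not know the sets $N(j)$ or how many there are. Nothing below changes if some nodes have fewer than $K$ or $R$ states. In an RBM all states are $\pm1$ and $W_{vj}(a,b)=w_{vj}ab$. From now on ``node'' means ``observed node'' unless we say otherwise.

Let $p_u(x)$ be the probability vector $\Pr(X_u=\cdot\mid X_{\sim u}=x_{\sim u})$. The neighborhood $\Gamma(u)$ of $u$ in the {\em Markov graph} is the set of nodes on which $p_u$ depends. A {\em pinning} of $S\subseteq V$ is an event $\rho=\{X_S=x_S\}$.

\subsection{Non-Degeneracy}

Let $J$ be a set of hidden nodes and let $z,z'\in[R]^J$. Changing $Y_J$ from $z'$ to $z$ changes the field on a node $v$ by
$$w_v^{z,z'}(a)=\sum_{j\in J\cap J(v)}\big(W_{vj}(a,z_j)-W_{vj}(a,z'_j)\big),\qquad a\in[K].$$
Note that $|w_v^{z,z'}|\le2\Delta\beta$. Write $\osc(w)=\max w-\min w$. We say that $v$ {\em separates} $z$ and $z'$ if $\osc(w_v^{z,z'})>0$. We say that $v$ is {\em weak for $J$} if $0<\osc(w_v^{z,z'})<\alpha$ for some $z,z'$.

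\begin{definition}\label{def:nondeg}
A low-rank Markov random field is {\em non-degenerate} if for every $u\in V$, at most $B$ nodes are weak for $J(u)$.
\end{definition}

\noindent Weights are allowed to cancel exactly. The condition puts no lower bound on any correlation or on the probability of any hidden state, and the hidden nodes need not be identifiable.

We check the three cases from the introduction. If the weights lie in a fixed finite set, then $\osc(w_v^{z,z'})$ takes finitely many values. We let $\alpha$ be the least positive one and take $B=0$. In an RBM with weights of magnitude at least $\alpha$, a node that is weak for $J$ must be adjacent to two members of $J$. So $B$ is at most $\binom\Delta2$ times the largest number of common neighbors. The third case is the following claim, proved in the appendix.

\begin{claim}\label{claim:embed}
Every Markov random field with maximum degree $D$, at most $K$ states per node and clique potentials bounded by $\beta_0$ is a non-degenerate low-rank Markov random field, with parameters that depend only on $D$, $K$ and $\beta_0$.
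\end{claim}

\subsection{Conditional Probabilities}

Given $Y$, the observed nodes are independent, and the law of $X_v$ depends only on $Y_{J(v)}$. Every state has conditional probability at least
\begin{equation}\label{eq:delta}
\delta:=\frac1K\exp\big(-2(\Delta+1)\beta\big).
\end{equation}
By averaging, the same bound holds given any event determined by $(Y,X_{\sim v})$. In particular every pinning of $S$ has probability at least $\delta^{|S|}$.

\begin{lemma}\label{lem:linear}
Fix a set $J$ of hidden nodes and a pinning $\rho$ of $S$. Let $\mu_z$ be the law of $X_{V\setminus S}$ given $\rho$ and $Y_J=z$. Let $A$ be the set of nodes outside $S$ that separate $z$ and $z'$. Then for some number $b=b(z,z',\rho)$,
$$\log\frac{\mu_z(x)}{\mu_{z'}(x)}=b+\sum_{v\in A}w_v^{z,z'}(x_v).$$
In particular $\mu_z=\mu_{z'}$ if $A$ is empty.
\end{lemma}

\begin{proof}
Sum \eqref{eq:model} over the hidden nodes outside $J$. This shows that $\mu_z(x)$ is proportional to
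$$\prod_ve^{\theta_v(x_v)}\prod_{j\notin J}\psi_j(x)\cdot\prod_{v\notin S}\exp\Big(\sum_{j\in J\cap J(v)}W_{vj}(x_v,z_j)\Big).$$
Only the last product involves $z$. For $v\notin A\cup S$ the function $w_v^{z,z'}$ is constant, so it can be absorbed into $b$.
\end{proof}

\subsection{Measuring Dependence}

We use an $\ell_1$ measure of dependence, which is the one in \cite{HKM} up to normalization. Fix a node $u$ and a pinning $\rho$ of a set not containing $u$. For a discrete random variable $U$ and a state $a\in[K]$, define the vector $d_a^U$ by
$$d^U_a(b)=\Pr(X_u=a,U=b\mid\rho)-\Pr(X_u=a\mid\rho)\Pr(U=b\mid\rho).$$
Its entries sum to zero. Let
$$\nu(U\mid\rho):=\sum_a\|d_a^U\|_1=\E\Big[\big\|\Pr(X_u=\cdot\mid U,\rho)-\Pr(X_u=\cdot\mid\rho)\big\|_1\ \Big|\ \rho\Big].$$
Suppose that $U'$ is independent of $X_u$ given $U$ and $\rho$. Let $q_b$ be the law of $U'$ given $U=b$ and $\rho$. Then
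\begin{equation}\label{eq:channel}
d_a^{U'}=\sum_bd_a^U(b)\,q_b,\qquad\text{and hence}\qquad\nu(U'\mid\rho)\le\nu(U\mid\rho).
\end{equation}

\begin{lemma}\label{lem:numi}
Let $I,S\subseteq V\setminus\{u\}$, and let $\bar\nu$ be the expectation of $\nu(X_I\mid\rho)$ when the pinning $\rho$ of $S$ is drawn from the model. Then
$$\bar\nu^2/2\ \le\ I(X_u;X_I\mid X_S)\ \le\ \bar\nu/\delta.$$
\end{lemma}

\begin{proof}
Let $p=\Pr(X_u=\cdot\mid X_I,X_S)$ and $q=\Pr(X_u=\cdot\mid X_S)$. The mutual information is $\E D_{KL}(p\|q)$, and $\bar\nu=\E\|p-q\|_1$. The lower bound follows from the inequalities of Pinsker and Jensen. For the upper bound, $D_{KL}(p\|q)\le\sum_a(p_a-q_a)^2/q_a\le\|p-q\|_1/\delta$.
\end{proof}

\section{Guessing the Hidden Nodes}

Fix a set $J$ of hidden nodes and a positive integer $L$.

\begin{definition}
A set $S\subseteq V$ is {\em $L$-closed for $J$} if it contains all nodes that are weak for $J$, and every pair $z,z'\in[R]^J$ is separated either by no node outside $S$ or by at least $L$ nodes outside $S$.
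\end{definition}

\noindent Being separated by no node outside $S$ is an equivalence relation on $[R]^J$. We refer to its {\em classes}. By Lemma~\ref{lem:linear}, the nodes outside $S$ cannot distinguish two states in one class. The {\sc HiddenGame} asks whether a few of them can distinguish everything else. Both players know the model, $J$ and $S$.

\ruleline
\begin{enumerate}\itemsep 0pt
\item Alice chooses any $z\in[R]^J$ and any pinning $\rho$ of $S$.
\item Alice samples $X$ conditioned on $\rho$ and on $Y_J=z$.
\item Bob, having seen nothing, chooses a random set $I\subseteq V\setminus S$.
\item Alice reveals $\rho$ and $X_I$.
\item Bob names a class, and wins if it contains $z$.
\end{enumerate}
\ruleline

\noindent We will use the constants
\begin{equation}\label{eq:kappa}
\kappa:=\frac\delta4\big(1-e^{-\alpha/2}\big)^2,\qquad\kappa_1:=\min\Big(\frac\kappa2,\ \frac{\kappa^2}{8\Delta^2\beta^2}\Big).
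\end{equation}

\subsection{Likelihood Ratios Have a Margin}

\begin{lemma}\label{lem:margin}
In the setting of Lemma~\ref{lem:linear}, suppose that $S$ contains all nodes that are weak for $J$. Let $k=|A|$ and $\ell=\log(\mu_z/\mu_{z'})$. Then
$$\mu_z\big(\ell\le\kappa k\big)\le e^{-\kappa k/2}.$$
\end{lemma}

\begin{proof}
Fix a configuration $y$ of {\em all} the hidden nodes, and let $\E_y$ denote expectation given $Y=y$. For $v\in A$ write $w_v=w_v^{z,z'}$, and let $\xi=\exp\big((w_v(X_v)-\max w_v)/2\big)$. Since $v$ is not weak, $\xi$ takes the value $1$ and a value at most $e^{-\alpha/2}$, each with probability at least $\delta$. Therefore
$$\Var\nolimits_y\xi\ \ge\ \frac\delta2\big(1-e^{-\alpha/2}\big)^2=2\kappa.$$
As $\E_y\xi^2\le1$, it follows that $(\E_y\xi)^2\le(1-2\kappa)\E_y\xi^2$. Rescaling gives
$$\E\nolimits_y e^{w_v(X_v)/2}\le e^{-\kappa}\sqrt{\E\nolimits_y e^{w_v(X_v)}}.$$
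The observed nodes are independent given $y$, so we may multiply over $v\in A$. By Lemma~\ref{lem:linear} we get
$$\E\nolimits_ye^{\ell/2}\le e^{-\kappa k}\sqrt{\E\nolimits_ye^{\ell}}.$$
Now average over the law of $Y$ given $\rho$ and $Y_J=z'$. Since the square root is concave,
$$\E\nolimits_{\mu_{z'}}e^{\ell/2}\le e^{-\kappa k}\sqrt{\E\nolimits_{\mu_{z'}}e^{\ell}}=e^{-\kappa k}.$$
The left side equals $\sum_x\sqrt{\mu_z(x)\mu_{z'}(x)}=\E_{\mu_z}e^{-\ell/2}$. Markov's inequality then gives $\mu_z(\ell\le\kappa k)\le e^{\kappa k/2}e^{-\kappa k}$.
\end{proof}

\noindent The proof uses nothing about the law of the other hidden nodes. This is why we need no decay of correlations.

\subsection{A Winning Strategy for Bob}

\begin{theorem}\label{thm:game}
If $S$ is $L$-closed for $J$, then Bob has a strategy with $|I|\le R^{2|J|}L$ that loses with probability at most $2R^{|J|}e^{-\kappa_1L}$, for every choice of $z$ and $\rho$.
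\end{theorem}

\begin{proof}
Fix a representative of each class. Bob runs one contest for each unordered pair of distinct representatives $z,z'$. Let $A$, $b$ and $\ell$ be as above for this pair, and let $k=|A|\ge L$. In Step 3 he draws $v_1,\ldots,v_L$ independently and uniformly from $A$ and puts them in $I$. Once he has seen $\rho$ and $X_I$ he computes
$$\hat\ell=b+\frac kL\sum_{i=1}^Lw_{v_i}^{z,z'}(X_{v_i}).$$
The contest goes to $z$ if $\hat\ell>0$ and to $z'$ otherwise. Bob names the class that wins all of its contests, or an arbitrary class if there is none.

By Lemma~\ref{lem:linear} we may assume that Alice chose a representative. For fixed $X$ the mean of $\hat\ell$ is $\ell(X)$, and the summands lie in $[-2\Delta\beta,2\Delta\beta]$. Hoeffding's inequality gives
$$\Pr\big(\hat\ell\le\ell(X)-\kappa k\ \big|\ X\big)\le\exp\Big(-\frac{\kappa^2L}{8\Delta^2\beta^2}\Big).$$
Combining this with Lemma~\ref{lem:margin}, if Alice chose $z$ then $\hat\ell\le0$ with probability at most $2e^{-\kappa_1L}$. Exchanging $z$ and $z'$ negates $\ell$ and $\hat\ell$. So if she chose $z'$, then $\hat\ell\ge0$ with at most the same probability. The true class takes part in fewer than $R^{|J|}$ contests, and a union bound finishes the proof.
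\end{proof}

\section{Implications for Mutual Information}\label{sec:mi}

In this section the model is non-degenerate. Fix a node $u$ and let $J=J(u)$. Set
\begin{equation}\label{eq:t}
Q:=R^\Delta,\qquad L:=\Big\lceil\frac{\log(8Q)}{\kappa_1}\Big\rceil,\qquad t:=B+2Q^2L,\qquad M:=QK^{B+Q^2L}.
\end{equation}
With this value of $L$, Bob loses with probability at most $1/4$.

\subsection{A Label That Screens Off a Node}

An arbitrary set $S\subseteq V\setminus\{u\}$ need not be closed, but it becomes closed after adding a few nodes. Start with $T$ equal to the set of nodes other than $u$ that are weak for $J$. Then {\em saturate} $T$ by the following rule:
\begin{quote}
While some pair $z,z'$ is separated by at least one and fewer than $L$ nodes outside $S\cup T\cup\{u\}$, add those nodes to $T$.
\end{quote}
A pair that triggers the rule has no separating nodes left outside, so it never triggers it again. At the end $|T|\le B+Q^2L$, and $S\cup T\cup\{u\}$ is $L$-closed for $J$. We call any $T\subseteq V\setminus\{u\}$ with these two properties a {\em completion} of $S$. It is allowed to meet $S$. Its {\em label} is the random variable
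$$\Lambda:=\big(\text{the class of }Y_J,\ X_T\big),$$
where classes are taken with respect to $S\cup T\cup\{u\}$. The label has at most $M$ values.

\begin{lemma}\label{lem:screen}
Given $\Lambda$ and any pinning of $S$, the variables $X_u$ and $X_{\sim u}$ are independent.
\end{lemma}

\begin{proof}
Condition on $X_S$, $X_T$ and $Y_J=z$. Then $X_u$ is independent of the nodes outside $S\cup T\cup\{u\}$, since all of its hidden neighbors are fixed. So the law of those nodes is unchanged if we also pin $X_u=1$. By Lemma~\ref{lem:linear}, this law depends on $z$ only through its class. Averaging over $z$ within a class therefore preserves the independence.
\end{proof}

\subsection{A Few Nodes Carry Half of the Dependence}

\begin{theorem}\label{thm:half}
Let $S\subseteq V\setminus\{u\}$, and let $\Lambda$ be the label of a completion $T$ of $S$. There is a distribution over sets $I\subseteq V\setminus(S\cup\{u\})$ of size at most $t$ such that, for every pinning $\rho$ of $S$,
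$$\E_I\big[\nu(X_I\mid\rho)\big]\ \ge\ \tfrac12\,\nu(\Lambda\mid\rho)\ \ge\ \tfrac12\,\nu(X_{\sim u}\mid\rho).$$
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:screen} and \eqref{eq:channel}.

For the first, let $I_0$ be Bob's random set in the game for $J$ and $S\cup T\cup\{u\}$. Let $I=I_0\cup(T\setminus S)$, so that $|I|\le t$. We define an estimate $\hat\Lambda$ of the label. Its second coordinate is $X_T$. Its first coordinate is the class that Bob names when he is shown $X_{I_0}$ and the pinning given by $\rho$, $X_T$ and $x_u=1$. As in Lemma~\ref{lem:screen}, pinning $X_u$ does not affect the law of $X_{I_0}$ once $Y_J$ is fixed. So Theorem~\ref{thm:game} gives
$$\Pr(\hat\Lambda=\lambda\mid\Lambda=\lambda,\rho)\ge3/4$$
for {\em every} value $\lambda$ that is possible under $\rho$. Let $q_\lambda$ be the law of $\hat\Lambda$ given $\Lambda=\lambda$ and $\rho$, and let $e_\lambda$ be the point mass at $\lambda$. We have shown that $\|q_\lambda-e_\lambda\|_1\le1/2$.

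The estimate is a function of $X_{\sim u}$ and Bob's independent coins. By Lemma~\ref{lem:screen} we may apply \eqref{eq:channel}, and we get
$$\big\|d_a^{\hat\Lambda}-d_a^\Lambda\big\|_1=\Big\|\sum_\lambda d_a^\Lambda(\lambda)\,(q_\lambda-e_\lambda)\Big\|_1\le\tfrac12\big\|d_a^\Lambda\big\|_1.$$
Summing over $a$ shows that $\nu(\hat\Lambda\mid\rho)\ge\frac12\nu(\Lambda\mid\rho)$. Finally, let $U$ consist of Bob's coins together with $X_I$. Given $\rho$, the estimate is a function of $U$, and the coins are independent of $X$. Hence $\nu(\hat\Lambda\mid\rho)\le\nu(U\mid\rho)=\E_I[\nu(X_I\mid\rho)]$.
\end{proof}

\begin{corollary}\label{cor:mi}
For the same random set,
$$\E_I\big[I(X_u;X_I\mid X_S)\big]\ \ge\ \frac{\delta^2}8\,I(X_u;X_{\sim u}\mid X_S)^2.$$
\end{corollary}

\begin{proof}
Average Theorem~\ref{thm:half} over $\rho$. Apply the lower bound of Lemma~\ref{lem:numi} and Jensen's inequality to $X_I$, and the upper bound to $X_{\sim u}$.
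\end{proof}

\section{Applications}

Except in Section~\ref{sec:real}, we continue to assume non-degeneracy.

\subsection{Learning the Conditional Distributions}

Fix $\eps>0$ and set
\begin{equation}\label{eq:depth}
h:=\Big\lceil512\log\frac{32QM^3}{\eps^2}\Big\rceil,\qquad d:=QM^2h+1,\qquad\ell_*:=td+t+1.
\end{equation}
All three are $O(\log(1/\eps))$. Let $\widehat\Pr$ be the empirical distribution of $m$ independent samples, and let $\hat\nu$ be the value of $\nu$ under $\widehat\Pr$. The algorithm {\sc MrfTree} at node $u$ builds a tree whose vertices are pinnings.

\ruleline
\begin{enumerate}\itemsep 0pt
\item Start with the empty pinning as the root.
\item Repeat $d$ times: at every current leaf $\rho$, which pins a set $S$, choose the set $I\subseteq V\setminus(S\cup\{u\})$ of size at most $t$ that maximizes $\hat\nu(X_I\mid\rho)$. Give $\rho$ one child for each value of $X_I$.
\item Return the function $f_u(x)=\widehat\Pr(X_u=\cdot\mid\rho)$, where $\rho$ is the leaf containing $x$.
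\end{enumerate}
\ruleline

\begin{definition}
Let $\mathcal A$ be the event that for every pinning $\rho$ of at most $td$ nodes and every set $U$ of at most $t+1$ other nodes, $\widehat\Pr(\rho)>0$ and
$$\big\|\widehat\Pr(X_U=\cdot\mid\rho)-\Pr(X_U=\cdot\mid\rho)\big\|_1\le\eps/24.$$
\end{definition}

\noindent The next lemma is routine and is proved in the appendix.

\begin{lemma}\label{lem:samples}
Let $\xi=\eps\delta^{td}/(48K^{t+1})$. Then $\Pr(\mathcal A)\ge1-\omega$ provided that
\begin{equation}\label{eq:m}
m\ \ge\ \frac{\ell_*\log(2nK)+\log(2/\omega)}{2\xi^2}.
\end{equation}
\end{lemma}

For the analysis, fix samples for which $\mathcal A$ holds. This fixes the tree. The quantity $\nu$ is the $\ell_1$ distance between a joint law and the product of its two marginals, so $|\hat\nu-\nu|\le\eps/8$. Hence the set chosen in Step 2 maximizes $\nu(X_I\mid\rho)$ up to an additive $\eps/4$.

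We attach a completion, and thus a label, to every vertex of the tree. At the root we saturate the set of weak nodes, as in Section~\ref{sec:mi}. At any other vertex we start from the completion of its parent and saturate again. Each pair $z,z'$ triggers the rule at most once along an entire path, so the bound $|T|\le B+Q^2L$ continues to hold.

Along a path the partition into classes only gets coarser, and it gets strictly coarser whenever $T$ grows. An {\em epoch} is a maximal stretch of the path on which the partition does not change. Thus every path has at most $Q$ epochs, and within an epoch the label is one fixed random variable.

Call a vertex $\rho$ {\em finished} if $\nu(X_{\sim u}\mid\rho)\le\eps$. We first show that at an unfinished vertex, the greedy choice helps to tell apart two plausible values of the label. Let $p_0:=\eps/(32M)$.

\begin{lemma}\label{lem:hit}
Let $\rho$ be an unfinished internal vertex, with label $\Lambda$ and chosen set $I$. Let $q_\lambda$ be the law of $X_I$ given $\rho$ and $\Lambda=\lambda$. There are values $\lambda,\lambda'$, each with probability at least $p_0$ given $\rho$, such that
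$$\sum_{x_I}\sqrt{q_\lambda(x_I)\,q_{\lambda'}(x_I)}\ \le\ e^{-1/512}.$$
\end{lemma}

\begin{proof}
Write $\nu_0=\nu(\Lambda\mid\rho)$. By Theorem~\ref{thm:half} we have $\nu_0>\eps$ and
$$\nu(X_I\mid\rho)\ge\nu_0/2-\eps/4\ge\nu_0/4.$$
Let $\pi_\lambda=\Pr(\Lambda=\lambda\mid\rho)$ and $D_\lambda=\sum_a|d_a^\Lambda(\lambda)|$. Then $D_\lambda\le2\pi_\lambda$ and $\sum_\lambda D_\lambda=\nu_0$. Let $\lambda'$ be the most likely value, so that $\pi_{\lambda'}\ge1/M\ge p_0$. The entries of $d_a^\Lambda$ sum to zero, so Lemma~\ref{lem:screen} and \eqref{eq:channel} give
$$\nu(X_I\mid\rho)=\sum_a\Big\|\sum_\lambda d_a^\Lambda(\lambda)\,(q_\lambda-q_{\lambda'})\Big\|_1\le\sum_\lambda D_\lambda\,\|q_\lambda-q_{\lambda'}\|_1.$$
The values with $\pi_\lambda<p_0$ contribute at most $4Mp_0=\eps/8\le\nu_0/8$ to the last sum. The remaining values contribute at least $\nu_0/8$, so one of them has $\|q_\lambda-q_{\lambda'}\|_1\ge1/8$. The standard inequality $(\sum\sqrt{qq'})^2\le1-\frac14\|q-q'\|_1^2$ now gives the bound $\sqrt{1-1/256}\le e^{-1/512}$.
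\end{proof}

We {\em charge} each unfinished internal vertex to one such pair $\{\lambda,\lambda'\}$. The constant in the lemma does not depend on $\eps$. As a result, a pair that is charged many times is unlikely to remain plausible.

\begin{lemma}\label{lem:depth}
Let $\rho_0,\rho_1,\ldots,\rho_d$ be the path followed by a fresh sample from the model. The probability that $\rho_0,\ldots,\rho_{d-1}$ are all unfinished is at most $\eps$.
\end{lemma}

\begin{proof}
Condition on the vertex $\rho_{i_0}$ at which some epoch begins, and let $\Lambda$ be the label of that epoch. Fix two values $\lambda,\lambda'$. For $i\ge i_0$, let $H_i$ be the number of vertices among $\rho_{i_0},\ldots,\rho_{i-1}$ that belong to the epoch and are charged to $\{\lambda,\lambda'\}$. Let
$$\Phi_i=\sqrt{\Pr(\Lambda=\lambda\mid\rho_i)\,\Pr(\Lambda=\lambda'\mid\rho_i)}.$$
If $\Phi_i=0$ then $\Phi_{i+1}=0$. Otherwise let $I$ be the set chosen at $\rho_i$. Then
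\begin{align*}
\E[\Phi_{i+1}\mid\rho_i]&=\sum_{x_I}\sqrt{\Pr(\Lambda=\lambda,X_I=x_I\mid\rho_i)\,\Pr(\Lambda=\lambda',X_I=x_I\mid\rho_i)}\\
&=\Phi_i\sum_{x_I}\sqrt{q_\lambda(x_I)\,q_{\lambda'}(x_I)}.
\end{align*}
The last sum is always at most $1$. By Lemma~\ref{lem:hit} it is at most $e^{-1/512}$ when $H_{i+1}=H_i+1$, and this event is determined by $\rho_i$. So $\Phi_ie^{H_i/512}$ is a nonnegative supermartingale whose initial value is at most $1$.

Suppose that the pair is charged more than $h$ times during the epoch. At the vertex where it is charged for the $(h+1)$st time, we have $H_i=h$ and $\Phi_i\ge p_0$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-h/512}/p_0$.

A path has at most $Q$ epochs, and an epoch has at most $M^2$ pairs. If all $d=QM^2h+1$ vertices are unfinished, then some pair is charged more than $h$ times in some epoch. By a union bound this has probability at most
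$$\frac{QM^2e^{-h/512}}{p_0}=\frac{32QM^3e^{-h/512}}{\eps}\le\eps.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:main}
Suppose we are given $m$ samples from a non-degenerate low-rank Markov random field, where $m$ satisfies \eqref{eq:m}. The right side of \eqref{eq:m} is $\poly(1/\eps)\log(n/\omega)$. With probability at least $1-\omega$, the outputs of {\sc MrfTree} satisfy
$$\E\big\|f_u(X)-p_u(X)\big\|_1\le5\eps\qquad\text{for every }u\in V.$$
The total running time is $O(dmn^{t+1})$.
\end{theorem}

\begin{proof}
Assume that $\mathcal A$ holds. Let $g(x)$ be the true law of $X_u$ given the leaf containing $x$, so that $\|f_u-g\|_1\le\eps/24$ everywhere. Let $\rho$ be a finished vertex and let $\bar p=\Pr(X_u=\cdot\mid\rho)$. The leaf is a function of $X_{\sim u}$, so \eqref{eq:channel} gives
$$\E\big[\|g-p_u\|_1\mid\rho\big]\le\E\big[\|g-\bar p\|_1\mid\rho\big]+\E\big[\|p_u-\bar p\|_1\mid\rho\big]\le2\nu(X_{\sim u}\mid\rho)\le2\eps.$$
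Apply this at the first finished vertex on each path. By Lemma~\ref{lem:depth} the paths with no finished vertex have probability at most $\eps$, and on them the error is at most $2$. Hence $\E\|g-p_u\|_1\le4\eps$, and the error bound follows.

Each level of the tree partitions the samples and has at most $K^{td}\le m$ vertices. So all the values $\hat\nu$ on one level can be computed in time $O(mn^t)$. There are $d$ levels and $n$ trees.
\end{proof}

\subsection{Learning the Graph and the Distribution}

Let $x^{v\to b}$ be $x$ with its $v$th coordinate set to $b$. For a function $f$ whose values are probability vectors, define
$$\Inf_v(f):=\E\max_{b,b'}\big\|f(X^{v\to b})-f(X^{v\to b'})\big\|_1.$$
Then $\Inf_v(p_u)>0$ exactly when $v\in\Gamma(u)$.

\begin{theorem}\label{thm:graph}
For any $\tau>0$ there is an algorithm that uses $\poly(1/\tau)\log(n/\omega)$ samples, runs in time $n^{t+1}\poly(1/\tau)\log(n/\omega)$, and with probability at least $1-\omega$ finds sets $\widehat\Gamma(u)$ with
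$$\{v:\Inf_v(p_u)\ge\tau\}\subseteq\widehat\Gamma(u)\subseteq\Gamma(u)\qquad\text{for all }u.$$
For $\tau=\delta\eta$, these sets include every edge with $I(X_u;X_v\mid X_{V\setminus\{u,v\}})\ge\eta$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:main} to find functions $f_u$ with $\E\|f_u-p_u\|_1\le\tau\delta/8$. Every state of $X_v$ has conditional probability at least $\delta$. So any nonnegative function $F$ satisfies $\E\max_bF(X^{v\to b})\le\E F(X)/\delta$. Taking $F=\|f_u-p_u\|_1$, we get
$$|\Inf_v(f_u)-\Inf_v(p_u)|\le\tau/4.$$
With $O(\tau^{-2}\log(n/\omega))$ fresh samples, estimate every $\Inf_v(f_u)$ with error less than $\tau/4$. Put $v$ in $\widehat\Gamma(u)$ when the estimate exceeds $\tau/2$. This gives both inclusions. Finally, the law of $X_u$ given $X_{V\setminus\{u,v\}}$ is an average of the vectors $p_u(X^{v\to b})$. Lemma~\ref{lem:numi} therefore gives $I(X_u;X_v\mid X_{V\setminus\{u,v\}})\le\Inf_v(p_u)/\delta$.
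\end{proof}

\begin{remark}
For example, consider an RBM of order $r$ with no $4$-cycles, weights of magnitude in $[\alpha,\beta]$, and hidden biases of magnitude at most $\beta r$. If $u$ and $v$ have a common hidden neighbor, then flipping $x_v$ changes the log-odds of $X_u$ by a mixed second difference of $\log\cosh$. This change is at least $4\alpha^2/\cosh^2(2\beta r)$ in magnitude, so $\Inf_v(p_u)\ge2^{-O(r)}$. Thus we recover exactly which pairs share a hidden node, from $2^{O(r)}\log n$ samples and in time $2^{O(r)}n^{t+1}\log n$.
\end{remark}

To learn the distribution we need no lower bound on the strength of the edges.

\begin{theorem}\label{thm:tv}
Suppose that $|N(j)|\le r$ for all $j$. There is an algorithm that runs in time $2^{O(r)}\poly(n/\eps)\log(1/\omega)$ and outputs a Markov random field $P'$, given as a product of $n$ tables on at most $\Delta r+1$ nodes each. With probability at least $1-\omega$,
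$$e^{-\eps}\le\frac{P'(x)}{\Pr(X=x)}\le e^{\eps}\qquad\text{for all }x.$$
\end{theorem}

\begin{proof}
Let $\zeta=\eps\delta/(8n)$, and apply Theorem~\ref{thm:graph} with $\tau=\zeta\delta^{\Delta r}/(2\Delta r)$. We have $|\Gamma(u)|\le\Delta r$, so every configuration of $\Gamma(u)$ has probability at least $\delta^{\Delta r}$. If $v\notin\widehat\Gamma(u)$, it follows that changing $x_v$ changes $p_u(x)$ by at most $\tau\delta^{-\Delta r}$ in $\ell_1$, for every $x$. Hence $p_u(x)$ is always within $\zeta/2$ of the law of $X_u$ given $X_{\widehat\Gamma(u)}=x_{\widehat\Gamma(u)}$.

Estimate these laws to $\ell_1$ error $\zeta/2$ from fresh samples. As in Lemma~\ref{lem:samples}, this takes $2^{O(r)}\poly(n/\eps)\log(1/\omega)$ samples. We obtain tables $g_u$ with $\|g_u(x)-p_u(x)\|_1\le\zeta$ for all $x$. The entries of $p_u$ are at least $\delta$, so corresponding entries have logarithms within $2\zeta/\delta$ of each other.

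Let $x^{(u)}=(x_1,\ldots,x_u,1,\ldots,1)$. Telescoping, as in Brook \cite{Brook}, gives
$$\frac{\Pr(X=x)}{\Pr(X=(1,\ldots,1))}=\prod_{u=1}^n\frac{p_u(x^{(u)})_{x_u}}{p_u(x^{(u)})_1}.$$
Let $P'(x)$ be proportional to the same product with $g_u$ in place of $p_u$. The logarithms of the two products differ by at most $4n\zeta/\delta=\eps/2$. Normalizing adds at most another $\eps/2$.
\end{proof}

\subsection{Learning with Bounded Queries or Random Erasures}

We now turn to the two models of partial observation studied in \cite{HKM}. In a {\em $C$-bounded query} the learner names at most $C$ nodes and sees their states in a fresh sample. Under {\em random erasures} each coordinate of each sample is shown with a constant probability $p$, independently of everything else.

\begin{theorem}\label{thm:partial}
The error bound of Theorem~\ref{thm:main} can be achieved with probability at least $1-2\omega$, in time $\poly(n/\eps)\log(1/\omega)$, using either $O(\log(1/\eps))$-bounded queries or $\poly(1/\eps)\log(n/\omega)$ samples with random erasures. In the second case the exponent of $1/\eps$ also depends on $p$.
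\end{theorem}

\begin{proof}
Every quantity in {\sc MrfTree} is computed from one marginal on at most $\ell_*$ nodes. The analysis needs each estimated marginal to be accurate, but it does not need different marginals to be consistent. The proof of Lemma~\ref{lem:samples} is a union bound, so it applies whenever each marginal is estimated from $m$ independent observations, with $m$ as in \eqref{eq:m}.

With bounded queries, we make $m$ queries for each of the $\poly(n/\eps)$ marginals that the algorithm uses. With erasures, we take $\lceil8m/p^{\ell_*}\rceil$ samples. By a Chernoff bound, a given set of at most $\ell_*$ nodes is fully shown fewer than $m$ times with probability at most $e^{-m}$. By \eqref{eq:m}, these probabilities sum to at most $\omega$. We estimate each marginal from the first $m$ samples that show it.
\end{proof}

\subsection{Learning with Arbitrary Real Weights}\label{sec:real}

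Definition~\ref{def:nondeg} can fail when the weights of several hidden nodes almost cancel on many common neighbors. Here we assume only that no node is weak for a {\em single} hidden node. This holds in every RBM whose nonzero weights have magnitude at least $\alpha$.

\begin{theorem}\label{thm:real}
Consider a low-rank Markov random field in which no node is weak for any singleton $\{j\}$. From $\poly(1/\eps)\log(n/\omega)$ samples and in time $n^{O(\log(1/\eps))}\log(1/\omega)$, one can find functions $f_u$ such that with probability at least $1-\omega$ we have $\E\|f_u-p_u\|_1\le\eps$ for all $u$.
\end{theorem}

\begin{proof}
Fix $u$. Let $\eta=\eps^2/(16K)$ and $L'=\lceil\kappa_1^{-1}\log(2\Delta R/(\delta\eta))\rceil$. Starting from $T=\emptyset$, apply the saturation rule with threshold $L'$ to the pairs of states of each single $j\in J(u)$. This gives a set $T$ of at most $\Delta R^2L'$ nodes such that $T\cup\{u\}$ is $L'$-closed for every such $\{j\}$. Let $\Lambda$ consist of $X_T$ and the class of each $Y_j$, for $j\in J(u)$. If two joint states agree in all of these classes, then no node outside $T\cup\{u\}$ separates them. So, as in Lemma~\ref{lem:screen}, $X_u$ and $X_{\sim u}$ are independent given $\Lambda$. Writing $\phi_\lambda=\Pr(X_u=\cdot\mid\Lambda=\lambda)$, we have $p_u(X)=\E[\phi_\Lambda\mid X_{\sim u}]$.

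Let Bob play one game for each $\{j\}$, with the pinning given by $X_T$ and $x_u=1$. This yields an estimate $\hat\Lambda$. By Theorem~\ref{thm:game},
$$\Pr(\hat\Lambda\ne\Lambda,\ X_u=1)\le2\Delta Re^{-\kappa_1L'}\le\delta\eta.$$
The event $\hat\Lambda\neq\Lambda$ is determined by $Y$, $X_{\sim u}$ and Bob's coins. Given these, $X_u=1$ with probability at least $\delta$. Hence $\Pr(\hat\Lambda\ne\Lambda)\le\eta$. Fix coins for which this bound holds. Then $\hat\Lambda$ is a function of $X_I$ for a set $I\not\ni u$ of size at most $s:=2\Delta R^2L'=O(\log(1/\eps))$, and
$$\E\|p_u(X)-\phi_{\hat\Lambda}\|_2^2\le\E\|\phi_\Lambda-\phi_{\hat\Lambda}\|_2^2\le2\eta.$$

Among functions of $X_I$, the one closest to $p_u$ in $L^2$ is $g_I=\Pr(X_u=\cdot\mid X_I)$. Moreover
$$\E\|p_u-g_I\|_2^2=\E\|p_u\|_2^2-\E\|g_I\|_2^2.$$
The algorithm tries all sets $I\not\ni u$ of size at most $s$, and keeps the one with the largest empirical value of $\E\|g_I\|_2^2$. It returns the empirical version of $g_I$.

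By Hoeffding's inequality, the stated number of samples estimates the probability of every pinning of at most $s+1$ nodes to within $\eta\delta^s/(5K)$. By \eqref{eq:normalize} below, this gives each $g_I$ to within $2\eta/5$ in $\ell_1$ everywhere. It also gives the law of $X_I$ to within $\eta/5$ in $\ell_1$, and therefore each $\E\|g_I\|_2^2$ to within $\eta$. So the chosen set has $\E\|p_u-g_I\|_2^2\le4\eta$, and the expected $\ell_1$ error of the output is at most $\sqrt{4K\eta}+\eta\le\eps$.
\end{proof}

\appendix

\section{Appendix: Proofs of Claim~\ref{claim:embed} and Lemma~\ref{lem:samples}}

\begin{proof}[Proof of Claim~\ref{claim:embed}]
Let $\theta$ be a potential on a clique $C$, so $|C|\le D+1$. For $\eta\in(0,1)$ let $G=(1-\eta)\mathrm{Id}+(\eta/K)\mathbf 1\mathbf 1^{\top}$, which is a $K\times K$ matrix with positive entries. Define the tensor $c=(G^{-1})^{\otimes|C|}e^{\theta}$. As $\eta\to0$ we have $G^{-1}\to\mathrm{Id}$, and the entries of $e^\theta$ lie in $[e^{-\beta_0},e^{\beta_0}]$. So all entries of $c$ are positive for some $\eta$ that depends only on $D$, $K$ and $\beta_0$. Then
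$$e^{\theta(x_C)}=\sum_{y\in[K]^C}c(y)\prod_{v\in C}G(x_v,y_v).$$
This has the form \eqref{eq:lowrank}, with at most $K^{D+1}$ hidden states and weights bounded by $\log(K/\eta)$. Each node lies in at most $2^D$ cliques. Only $u$ and its neighbors can be weak for $J(u)$, so we may take $B=D+1$ and $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
There are at most $(2nK)^{\ell_*}$ pinnings of at most $\ell_*$ nodes. By Hoeffding's inequality and a union bound, with probability at least $1-\omega$ all of their empirical probabilities are within $\xi$ of the truth. Assume that this happens.

Fix $\rho$ and $U$ as in the definition of $\mathcal A$. Let $b$ be the vector with entries $\Pr(X_U=x_U,\rho)$, and let $\hat b$ be its empirical version. Then $\|\hat b-b\|_1\le K^{t+1}\xi$ and $\|b\|_1=\Pr(\rho)\ge\delta^{td}$. In particular $\hat b\ne0$. For any two nonzero vectors, the triangle inequality gives
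\begin{equation}\label{eq:normalize}
\Big\|\frac{\hat b}{\|\hat b\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|\hat b-b\|_1}{\|b\|_1}.
\end{equation}
Here the right side is at most $2K^{t+1}\xi/\delta^{td}=\eps/24$, as required.
\end{proof}

\end{document}
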